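\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\MCE}{\mathrm{MCE}_T}
\newcommand{\KL}{\mathrm{KL}}

\title{Online multicalibration below the sampling error:\\
two choices and the discrepancy of the groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary forecasts that must be calibrated on every group in a family
$\G$, when covariates are drawn i.i.d.\ from an unknown distribution. Point
forecasts incur cumulative error $\Omega(\sqrt T)$, even if they are the true
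probabilities. Gupta and Ramdas (2022) removed this barrier in the absence of
covariates, by announcing a short interval and scoring the endpoint nearer to the
outcome. We determine the power of these two choices when covariates are present.
For i.i.d.\ data, the minimax error equals a fractional form of the combinatorial
\emph{discrepancy} of $\G$, up to logarithmic factors. It is polylogarithmic for
axis-parallel boxes and $\widetilde\Theta(T^{1/2-1/(2d)})$ for halfspaces in
$\mathbb R^d$. A deterministic forecaster attains the same rate against
adversarial labels that carry any fixed amount of noise. Without noise, a new rate
appears: $\widetilde\Theta(T^{1/3})$ for intervals, boxes and linear features. Even
then, deterministic interval forecasts beat $\sqrt T$ by a polynomial factor for
every family of finite VC dimension.
\end{abstract}

\section{Introduction}

A risk score can be calibrated over a whole population and still mislead its older
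patients, or its older patients with high blood pressure. Multicalibration
\citep{hebert} rules this out by requiring calibration on each of many overlapping
groups. Its accuracy is limited by chance. After $T$ rounds, even the true
probabilities differ from the observed counts by about $\sqrt T$.

\citet{gr} found that a little imprecision removes this limit when there is a
single group. We ask how much of their speedup survives when forecasts depend on
covariates and one interval has to serve all groups at once.

\subsection{The game and the multicalibration error}

Fix a horizon $T\ge2$, an integer $m\ge2$, and a family $\G$ of functions
$g:\X\to[-1,1]$, called groups. The forecaster knows all three.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Multicalibration game with two choices}\end{center}
Nature fixes a distribution $\mu$ on $\X$ and keeps it secret. For $t=1,\dots,T$:
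\begin{itemize}
\item A covariate $x_t\sim\mu$ is drawn, independently of the past, and revealed.
\item The forecaster announces $[p_{t0},p_{t1}]\subseteq[0,1]$, of width at most $1/m$.
\item Nature reveals $y_t\in\{0,1\}$. The scored forecast is $p_t=p_{ty_t}$.
\end{itemize}}}
\end{center}
The cumulative multicalibration error is
\[
\MCE:=\sup_{g\in\G}\ \sum_p\Big|\sum_{t\le T}g(x_t)\ind{p_t=p}(y_t-p)\Big|.
\]
We subtract no slack for the width of the interval. Dividing by $T$ gives the usual
calibration rate. We consider three kinds of nature.
\begin{itemize}
\item \emph{I.i.d.}: the pairs $(x_t,y_t)$ are i.i.d.\ from an arbitrary unknown law.
\item \emph{Adversarial}: $y_t$ may depend on the past, on $x_t$ and on the interval.
\item \emph{$\eta$-noisy}, for $0<\eta\le1/2$: nature is adversarial, but the
conditional probability of $y_t=1$ must lie in $[\eta,1-\eta]$.
\end{itemize}
The answer is expressed through the following quantity.

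\begin{definition}
The \emph{fractional discrepancy} of $\G$ on $n\ge1$ points is
\[
D(n):=\max\Big\{1,\ \sup_{k\le n}\ \sup_{x_1,\dots,x_k}\
\min_{z\in\mathbb R^k:\,\|z\|_1=k}\ \sup_{g\in\G}\Big|\sum_{i\le k}z_ig(x_i)\Big|\Big\}.
\]
\end{definition}
Restricting $z$ to $\{\pm1\}^k$ gives the classical discrepancy, so classical upper
bounds apply to $D$. Let $N$ be the largest number of distinct restrictions of $\G$
to $2T$ points, and write
\[
D:=D(T),\qquad L:=\log(2TN).
\]
Our upper bounds assume $N<\infty$. For a fixed family that is finite, or binary
with finite VC dimension, $L=O(\log T)$. The letters $c,C$ denote positive absolute
constants, and a tilde hides powers of $L$. We make the usual measurability
assumptions on suprema.

\subsection{Related work and our contributions}

For $\G=\{1\}$, \citet{gr} modified the forecaster of \citet{foster} to obtain error
$O(m)$ beyond a slack of $T/2m$. \citet{acrs} obtained $O(m)$ without the slack.
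Online multicalibration has been studied with randomized point forecasts
\citep{gjnpr,gms,hmrz}, including with independent covariates \citep{okoroafor}.
Against an unrestricted adversary its rate is $\widetilde\Theta(T^{2/3})$
\citep{clnr}. No point forecaster beats $\sqrt T$ when $1\in\G$, even on fair coins.
Indeed, weighting $y_t-p_t$ by $+1$ if $p_t\le1/2$ and by $-1$ otherwise shows that
$\MCE$ dominates a symmetric random walk with steps $\pm1/2$.

Our first result identifies the minimax error with two choices. For fixed $m$ and
$\eta$, against i.i.d.\ nature and also against $\eta$-noisy nature,
\begin{equation}\label{eq:main1}
\inf_{\text{forecaster}}\ \sup_{\text{nature}}\ \E\,\MCE=\widetilde\Theta\big(D(T)\big)
\end{equation}
(Theorems~\ref{thm:disc} and~\ref{thm:disclow}). Our second result concerns
adversarial nature. A deterministic forecaster guarantees
\begin{equation}\label{eq:main2}
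\E\,\MCE=\widetilde O\Big(m\,\min_{n\le T}\big\{n+\sqrt{T/n}\,D(n)\big\}\Big)
\end{equation}
(Theorem~\ref{thm:adv}). For families of polylogarithmic discrepancy this is
$\widetilde O(mT^{1/3})$, and the exponent $1/3$ is already necessary for the two
groups $1$ and $x$ on $[0,1]$ (Theorem~\ref{thm:third}). The table lists the
consequences up to logarithms, and Appendix~\ref{app:examples} verifies its entries.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Groups & I.i.d.\ or noisy & Adversarial\\\hline
Intervals; boxes in $\mathbb R^d$ & $1$ & $T^{1/3}$\\
A fixed finite family & at most $1$ & at most $T^{1/3}$; tight for $\{1,x\}$\\
VC dimension $d\ge2$ & at most $T^{1/2-1/(2d)}$ & at most $T^{1/2-1/(4d+2)}$\\
Halfspaces in $\mathbb R^d$, $d\ge2$ & $T^{1/2-1/(2d)}$ &
 between $T^{1/2-1/(2d)}$ and $T^{1/2-1/(4d+2)}$\\
Infinite VC dimension & $T$ & $T$
\end{tabular}
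\end{center}

\begin{remark}[Why covariates are random]
If nature also chose the covariates, intervals would force linear error. Nature can
always select a label with $|y_t-p_t|\ge1/4$. By bisection it can place all the ones
to the left of all the zeros. One of the two sides then has error at least $T/8$.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} relates the game to Venn
prediction and to vector balancing. Section~\ref{sec:main} gives the algorithm and
proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:summary} lists what remains open. Two supporting lemmas are in the
appendix.

\section{Motivation for two choices with covariates}\label{sec:motivation}

\subsection{A statistical perspective via Venn prediction}

A Venn predictor \citep{vsn} reports one probability for each possible label, and
the one indexed by the true label is calibrated. \citet{vdl} extend this to
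multicalibration over a finite-dimensional space of groups. These guarantees are
expectations over the training data and the test point. They do not control the
fluctuations that an auditor sees in one realized record. The error $\MCE$ measures
that record, with the group selected afterwards. By \eqref{eq:main1}, the record can
be calibrated on all boxes at once to within polylogarithmically many observations,
whatever the distribution.

\subsection{Two choices and online vector balancing}

Take $m=2$ and the intervals $[0,1/2]$ and $[1/2,1]$. Only the forecast $1/2$ ever
has a nonzero residual. By choosing an interval, the forecaster attaches a sign to
the vector $(g(x_t))_{g\in\G}$. The label then decides whether this signed vector is
added to the running sum or discarded.

When nothing is discarded, i.i.d.\ or oblivious vectors can be balanced very well
\citep{bjmss,als}; see also the thinning method of \citet{dfgr}. Adaptively chosen
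vectors force $\sqrt T$ \citep{spencer}. Our vectors are random, but they are
\emph{selected} adaptively. Nature may keep only a thin slab of them, on which
neither sign helps. The smoothed analysis of \citet{hrs} assumes isotropy, which
excludes such slabs.

Our main idea is to regularize with past covariates, so that the potential becomes
almost flat in the directions of any slab that is likely to be hit.
Lemma~\ref{lem:key} shows that this can fail only if the slab contains points of
large discrepancy.

Several ingredients are borrowed. Regularized dual weights are standard in
approachability \citep{abh}. Rule A below is the sign-change rule of \citet{foster},
\citet{gr} and \citet{acrs}. Extracting a shattered set from many sign patterns
follows \citet{elton}. Lemma~\ref{lem:advice} uses defensive forecasting \citep{vts}
with the product weights of \citet{cms}. \citet{qz} steer against random
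fluctuations before a known deadline, in a problem without covariates.

\section{Main results: algorithm and analysis}\label{sec:main}

The forecaster uses the intervals $I_i=[i/m,(i+1)/m]$ for $0\le i<m$. The forecasts
$0$ and $1$ are scored only when they are correct. So only the bins $j=1,\dots,m-1$
have residuals, which we write as
\[
r_{tj}:=\ind{p_t=j/m}(y_t-j/m).
\]
Let $\F$ be the convex hull of $\G\cup-\G$. For a measure $\nu$, write $\nu h$ for
$\int h\,d\nu$. We add to $\X$ a dummy point $\bot$ at which every group vanishes. A
\emph{scale} is a power of two in $[1/T,1]$; there are $O(L)$ of them.

\subsection{Forecasting algorithm}

The first three rounds are played arbitrarily. For $M=1,2,4,\dots$, an \emph{epoch}
consists of rounds $3M+1,\dots,\tau:=\min(6M,T)$. At its start, the forecaster forms
$\G_0\subseteq\G$ by keeping one group for each restriction to $x_1,\dots,x_{3M}$.
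Each bin $j$ also receives a \emph{reference sample} of $M$ i.i.d.\ points from a
law $\nu_j$ specified below. Its empirical measure is $\hat\nu_j$.

For a distribution $\lambda$ on $\G_0\cup-\G_0$, put $f_\lambda=\sum_g\lambda_gg\in\F$.
Define $\varphi$ by
\[
\varphi(0)=\varphi'(0)=0,\qquad \varphi''(u)=\frac1{|u|+1/T}.
\]
With $\ell:=\log(1+T)$, we have $0\le\varphi(u)\le\ell|u|$ on $[-1,1]$. The potential
of bin $j$ is
\begin{equation}\label{eq:potential}
\Phi_{j,n}(S):=\max_\lambda\Big\{\langle\lambda,S\rangle
-R\,\KL(\lambda\,\|\,\mathrm{uniform})-n\,\hat\nu_j\varphi(f_\lambda)\Big\}.
\end{equation}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Disc-Cal: one epoch}\end{center}
The parameters are $R\ge300D$, an integer $1\le n\le T$, and $\gamma\in[0,1]$. In
round $t$:
\begin{itemize}
\item Set $n_t=n+\gamma(\tau-t)/(128\ell)$.
\item For each bin $j$, let $S_j^{t-1}$ have coordinates
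$\sum_{3M<s<t}r_{sj}\,g(x_s)$. Let $f_j=f_\lambda$, where $\lambda$ attains
$\Phi_{j,n_t}(S_j^{t-1})$.
\item Put $c_j=f_j(x_t)$ and $c_0=c_m=0$. Choose an interval by Rule A, B or C.
\end{itemize}}}
\end{center}

A positive $c_j$ means that bin $j$ would benefit from receiving a zero, and a
negative one that it would benefit from a one. In Rules A and B, $\nu_j=\mu$ and the
reference sample is $x_{2M+1},\dots,x_{3M}$.

\paragraph{Rule A (adversarial nature).} Announce $I_i$ for the largest $i<m$ with
$c_i\ge0$.

\paragraph{Rule B (noisy nature).} Announce $I_i$ for the first $i$ that minimizes
\[
\Lambda_i(c):=\max_{\theta\in[\eta,1-\eta]}
\Big\{\theta\Big(1-\frac{i+1}m\Big)c_{i+1}-(1-\theta)\frac im\,c_i\Big\}.
\]

\paragraph{Rule C (i.i.d.\ nature).} Draw a preliminary forecast $q\in[0,1]$ from a
randomized predictor applied to $x_t$. This predictor is trained on the first $2M$
observations, as described in Lemma~\ref{lem:advice}. For $0\le i<m$ and $1\le j<m$,
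set
\[
P_i=\binom{m-1}iq^i(1-q)^{m-1-i},\qquad
u_j(q)=\binom{m-2}{j-1}q^{j-1}(1-q)^{m-1-j},
\]
\[
w_j=u_j(q)c_j,\qquad W_i=\frac{\sum_{j\le i}w_j}{\|w\|_1},\qquad
\rho_i=1+\frac12\Big(W_i-\sum_kP_kW_k\Big),
\]
with $0/0=0$. Then $\rho_i\in[1/2,3/2]$ and $\sum_iP_i\rho_i=1$. Announce $I_i$ with
probability $P_i\rho_i$. If $q$ were the true probability, the binomial weights
$P_i$ would leave every bin unbiased. The factors $\rho_i$ push each bin in the
direction that it requests.

To draw from $\nu_j$, draw $(x,y)$ and then $q$. Keep $x$ with probability
$|y-q|u_j(q)$, and otherwise replace it by $\bot$. Applying this to observations
$2M+1,\dots,3M$ gives the reference sample.

\subsection{Analysis of Disc-Cal}

\begin{theorem}\label{thm:disc}
With suitable parameters, Disc-Cal satisfies the following.
\begin{enumerate}
\item[(a)] With Rule C, against every i.i.d.\ nature, $\E\,\MCE\le Cm^3L^5D(T)$.
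\item[(b)] With Rule B, against every $\eta$-noisy nature,
$\E\,\MCE\le C_{m,\eta}L^5D(T)$, where $C_{m,\eta}$ depends only on $m$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:adv}
For each integer $1\le n\le T$, Disc-Cal with Rule A and suitable $R,\gamma$
satisfies, against every adversarial nature,
\[
\E\,\MCE\le CmL^6\big(n+\sqrt{T/n}\,D(n)\big).
\]
\end{theorem}

Both theorems follow from one bound for an epoch. Fix a bin and a round. Let
$\lambda$ be the maximizer used by the algorithm, and write $f=f_\lambda$ and
$f'=f_{\lambda'}$. The Bregman divergence of the penalty in \eqref{eq:potential} is
\[
B(\lambda')=R\,\KL(\lambda'\,\|\,\lambda)
+n_t\,\hat\nu_j\big[\varphi(f')-\varphi(f)-\varphi'(f)(f'-f)\big].
\]
Define the \emph{sensitivity} of the bin at $x$ by
\[
b_j(x):=\max_{\lambda'}\big\{|f'(x)-f(x)|-B(\lambda')\big\}\ \ge0.
\]
The entropy term makes $\lambda$ interior. Hence the objective in
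\eqref{eq:potential} at $\lambda'$ equals its maximum minus $B(\lambda')$. Since
$B\ge0$ and $|r_{tj}|\le1$,
\begin{equation}\label{eq:step}
\Phi_{j,n_t}(S_j^t)-\Phi_{j,n_t}(S_j^{t-1})
=\max_{\lambda'}\{r_{tj}f'(x_t)-B(\lambda')\}
\le r_{tj}c_j+|r_{tj}|\,b_j(x_t).
\end{equation}

Call an epoch \emph{good} if the conclusion of Lemma~\ref{lem:sample}
(Appendix~\ref{app:sample}) holds for every reference sample and, under Rule C, the
conclusion of Lemma~\ref{lem:advice} holds. Goodness is decided before the epoch
begins, and it fails with probability at most $(m+1)/T^2$.

\begin{proposition}\label{prop:epoch}
Let $\beta\in(0,1]$ and $\zeta\ge0$. Suppose that in each round of a good epoch,
\begin{equation}\label{eq:drift}
\E\Big[\sum_j\big(r_{tj}c_j+|r_{tj}|b_j(x_t)\big)\,\Big|\,\mathrm{past}\Big]
\le\sum_j\Big(2\,\nu_j(b_j-\beta|f_j|)_+-\gamma\,\nu_j|f_j|\Big)+\zeta.
\end{equation}
Then the expected multicalibration error of the rounds in that epoch is at most
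\[
Cm\Big(L(R+n)+L^4D+\frac{L^2}{\beta R}\sum_t\frac{D(n_t)^2}{n_t}\Big)+3M\zeta.
\]
\end{proposition}

\begin{proof}
The event that the epoch is not good contributes at most $(m+1)/T$, so assume that
it is good. Evaluate the previous objective at the current maximizer and use
\eqref{eq:l1}:
\[
\Phi_{j,n_t}(S_j^{t-1})-\Phi_{j,n_{t-1}}(S_j^{t-1})
\le\frac{\gamma}{128\ell}\hat\nu_j\varphi(f_j)\le\gamma\,\nu_j|f_j|+\frac{CL^3D}M.
\]
Add \eqref{eq:step} and sum over bins. By \eqref{eq:drift} and Lemma~\ref{lem:key}
below, the conditional expected increase of the total potential in round $t$ is at
most
\[
Cm\Big(\frac{L^2D(n_t)^2}{\beta n_tR}+\frac{L^4D}M\Big)+\zeta.
\]
There are at most $3M$ rounds, and each potential starts at a nonpositive value.
Taking a point mass in \eqref{eq:potential} gives
$\|S_j^\tau\|_\infty\le\Phi_{j,n}(S_j^\tau)+R\log(2N)+n\ell$. This proves the bound
for the groups in $\G_0$.

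It remains to pass to $\G$. Pair $x_i$ with $x_{3M+i}$ for $i\le3M$, extending the
sequence if needed, and swap each pair at random. This shows that, with probability
at least $1-N^22^{-k}$, any two groups that agree on the first $3M$ covariates
disagree on fewer than $k$ of the next $3M$. So replacing all groups by their
representatives changes the expected error by at most $CL$.
\end{proof}

The error $\MCE$ is at most $3$ plus the sum of the errors of the $O(L)$ epochs. It
therefore suffices to verify \eqref{eq:drift} for each rule.

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Rule A ensures $c_i\ge0\ge c_{i+1}$. So $r_{tj}c_j=-|r_{tj}||c_j|$ for every bin,
whichever label nature picks. Thus \eqref{eq:drift} holds with $\beta=1$ and
$\gamma=\zeta=0$. Take $R=C\sqrt{LT/n}\,D(n)$, which is at least $300D$ by
Lemma~\ref{lem:D}(b), and apply Proposition~\ref{prop:epoch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
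Take $n=1$ and $R=300D$. For $\gamma>0$ we have $\sum_t1/n_t\le CL^2/\gamma$, and
$D(n_t)\le2D$ by Lemma~\ref{lem:D}(b). The bound for an epoch becomes
\begin{equation}\label{eq:epoch}
CmL^4D/(\beta\gamma)+3M\zeta.
\end{equation}

(b) We claim that $\min_i\Lambda_i(c)<0$ whenever $c\ne0$. If some coordinate is
positive, let $i$ be the last such coordinate. Otherwise let $i+1$ be the first
negative coordinate. In both cases $\Lambda_i(c)<0$. By continuity, homogeneity and
compactness, $\min_i\Lambda_i(c)\le-2\gamma\|c\|_1$ for some
$\gamma=\gamma(m,\eta)\in(0,1]$. The left side of \eqref{eq:drift} is then at most
$\sum_j\mu(b_j-2\gamma|f_j|)$. So \eqref{eq:drift} holds with $\beta=\gamma$ and
$\zeta=0$.

(a) Put $\kappa=(m-1)/m\ge1/2$. Expanding the binomial coefficients gives
\[
P_{j-y}\cdot(y-j/m)=\kappa\,(y-q)\,u_j(q)\qquad(y\in\{0,1\},\ 1\le j<m).
\]
So, given $(x_t,y_t,q)=(x,y,q)$, the means of $r_{tj}$ and $|r_{tj}|$ are
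$\kappa(y-q)u_j(q)\rho_{j-y}$ and its absolute value. By the definition of $\nu_j$,
the sensitivity terms in \eqref{eq:drift} contribute at most $2\sum_j\nu_jb_j$.

For the other terms, define
\begin{equation}\label{eq:Gamma}
\Gamma(q,c):=\sum_jw_j\,\frac{\rho_{j-1}+\rho_j}2 .
\end{equation}
We have $\rho_j-\rho_{j-1}=w_j/(2\|w\|_1)$ and $(y-q)(y-\frac12)=\frac12|y-q|$.
Therefore
\[
(y-q)\sum_jw_j\rho_{j-y}
=(y-q)\Gamma-|y-q|\frac{\|w\|_2^2}{4\|w\|_1}
\le(y-q)\Gamma-\frac{|y-q|\,\|w\|_1}{4m}.
\]
Also $|\Gamma|\le\frac32\|w\|_1$ and $\E[|y-q|\,\|w\|_1]=\sum_j\nu_j|f_j|$.
Lemma~\ref{lem:advice} now yields
\[
\E\Big[\sum_jr_{tj}c_j\,\Big|\,\mathrm{past}\Big]
\le-\frac1{16m}\sum_j\nu_j|f_j|+\frac{Cm^3L^3D}M.
\]
Thus \eqref{eq:drift} holds with $\beta=\gamma=1/(48m)$ and $\zeta=Cm^3L^3D/M$.
Substituting in \eqref{eq:epoch} completes the proof.
\end{proof}

\subsection{Sensitivity is controlled by discrepancy}

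Pinsker's inequality gives $b_j\le1/(2R)$, which alone leads only to a $\sqrt T$
bound. The next lemma gains a factor of about $D(n)^2/n$ on the covariates where
$f_j$ is too small to pay for $b_j$. We drop the indices $j$ and $t$.

\begin{lemma}\label{lem:key}
Suppose the conclusion of Lemma~\ref{lem:sample} holds for $(\nu,\hat\nu)$. Let
$R\ge300D$, $1\le n\le2T$ and $\beta\in(0,1]$. Then for every interior $\lambda$,
\[
\nu(b-\beta|f|)_+\le\frac{CL^2D(n)^2}{\beta nR}+\frac{CL^4D}M.
\]
\end{lemma}

\begin{proof}
For a scale $a$, let $A_a=\{b\ge a,\ |f|\le2a/\beta\}$. Since $b\le1$,
\[
(b-\beta|f|)_+\le2/T+\sum_a2a\,\mathbf 1_{A_a}.
\]
Fix $a$ with $\alpha:=\nu(A_a)>0$. It suffices to prove
\begin{equation}\label{eq:goal}
\alpha a\le\frac{CLD(n)^2}{\beta nR}+\frac{CL^3D}M.
\end{equation}

\emph{A bump at each point.} Let $x\in A_a$. Move the maximizer in the definition of
$b(x)$ towards $\lambda$. Since $B$ is convex and $B(\lambda)=0$, we reach a point
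$\lambda^x$ with $|f_{\lambda^x}(x)-f(x)|=a$ and $B(\lambda^x)\le a$. Put
$h_x=\pm(f_{\lambda^x}-f)$, with the sign chosen so that $h_x(x)=a$. Each of the two
terms of $B$ gives one property of these bumps.

First, signed sums of bumps have small coefficients. Write $\|h\|$ for the $\ell_1$
norm of the coefficients of $h$, so that $\|h\|\le v$ implies $h/v\in\F$. With
$e^x=\sqrt{\lambda^x}-\sqrt\lambda$ coordinatewise, we have
\[
\|e^x\|_2^2\le\KL(\lambda^x\,\|\,\lambda)\le a/R,\qquad
\lambda^x-\lambda=2\sqrt\lambda\,e^x+(e^x)^2.
\]
For independent uniform signs $\sigma_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norm}
\E_\sigma\Big\|\sum_{i\le k}\sigma_ih_{x_i}\Big\|
\le2\sum_g\sqrt{\lambda_g}\Big(\sum_i(e_g^{x_i})^2\Big)^{1/2}+\frac{ka}R
\le2\sqrt{\frac{ka}R}+\frac{ka}R.
\end{equation}

Second, each bump misses most reference points at which $f$ is small. If
$|u|\le3a/\beta$, then $\varphi''\ge\beta/(5a)$ on $[u-a,u+a]$. By convexity,
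\[
\varphi(u+v)-\varphi(u)-\varphi'(u)v\ge\frac{\beta a}{10}\min(1,v^2/a^2)
\quad\text{for all }v.
\]
Hence
\begin{equation}\label{eq:miss}
\hat\nu\big[\ind{|f|\le3a/\beta}\min(1,h_x^2/a^2)\big]\le\frac{10}{\beta n}.
\end{equation}

Now set
\[
K=8\log(16T),\qquad
k=\Big\lfloor\min\Big\{\frac{10^{-6}\beta\alpha n}K,\ \frac Ra\Big\}\Big\rfloor.
\]
For the rest of this proof, $x_0,\dots,x_k$ are i.i.d.\ from $\nu$ conditioned on
$A_a$. Put $Q(x)=\sum_{i=1}^kh_{x_i}(x)^2$. There are two cases.

\emph{Case 1: $\Pr(Q(x_0)<a^2/K)\ge1/2$.} Here the bumps barely overlap, and we use
them to shatter a set. Let $k'=\lceil(k+1)/2\rceil$, so that $k'\le n$ and
$k'a\le R$. By exchangeability, some realization has $k'$ indices $l$ satisfying
$\sum_{i\ne l}h_{x_i}(x_l)^2<a^2/K$. Keep only these indices, and let
$h_\sigma=\sum_i\sigma_ih_{x_i}$.

By Hoeffding's inequality, $\sigma_lh_\sigma(x_l)\ge a/2$ for all $l$, except with
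probability $k'e^{-K/8}\le1/8$. By \eqref{eq:norm} and Markov's inequality,
$\|h_\sigma\|\le24\sqrt{k'a/R}$, except with probability $1/8$. So more than half of
all sign vectors have both properties. By the Sauer--Shelah lemma, these vectors
realize every pattern on some set of at least $k'/2$ indices. Lemma~\ref{lem:D}(a)
gives
\[
D(n)\ge\frac{k'}2\cdot\frac{a/2}{24\sqrt{k'a/R}},
\qquad\text{and so}\qquad(k+1)a\le\frac{2\cdot96^2D(n)^2}R .
\]
Since $D(n)\le2D$ and $R\ge300D$, the right side is less than $R$. The minimum
defining $k$ is therefore attained by its first term. Thus
$k+1>10^{-6}\beta\alpha n/K$, and \eqref{eq:goal} follows.

\emph{Case 2: $\Pr(Q(x_0)\ge a^2/K)>1/2$.} Here a signed sum of bumps is large on
much of $A_a$ but on few reference points. Let $h=\sum_{i=1}^k\sigma_ih_{x_i}$ and
$s=a/\sqrt{2K}$. Because $\E_\sigma h(x)^4\le3Q(x)^2$, the Paley--Zygmund inequality
gives $\Pr(|h(x_0)|\ge s)\ge1/24$. By \eqref{eq:norm}, $\Pr(\|h\|>144)\le1/48$. Hence
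\[
\frac\alpha{48}\le\E\big[\ind{\|h\|\le144}\ \nu\{|f|\le2a/\beta,\ |h|\ge s\}\big].
\]
Apply Lemma~\ref{lem:sample} to $f$ and $h/144$:
\[
\frac\alpha{48}\le8\,\E\,\hat\nu\{|f|\le3a/\beta,\ |h|\ge s/4\}+\frac{CL^2D}{sM}.
\]
For each fixed $x$, Chebyshev's inequality gives
\[
\Pr\nolimits_\sigma(|h(x)|\ge s/4)\le\min\big(1,32KQ(x)/a^2\big)
\le32K\sum_{i=1}^k\min\big(1,h_{x_i}(x)^2/a^2\big).
\]
By \eqref{eq:miss}, the term involving $\hat\nu$ is at most
$2560Kk/(\beta n)\le\alpha/96$. So $\alpha a\le C\sqrt KL^2D/M$, which gives
\eqref{eq:goal}.
\end{proof}

\subsection{The preliminary forecast for i.i.d.\ data}

The conditional probability of $y$ given $x$ cannot be learned without assumptions.
Rule C needs less: a bias that is a small fraction of the absolute residual, plus a
term of order $D/M$.

\begin{lemma}\label{lem:advice}
From $2M\le T$ i.i.d.\ observations one can construct a randomized predictor $q$
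such that the following holds with probability at least $1-2/T^2$. For all
$f_1,\dots,f_{m-1}\in\F$, the variable $\Gamma=\Gamma(q,(f_j(x))_j)$ of
\eqref{eq:Gamma} satisfies, for a fresh $(x,y,q)$,
\[
\E[(y-q)\Gamma]\le\frac1{12m}\E\big[|y-q|\,|\Gamma|\big]+\frac{Cm^3L^3D}M.
\]
\end{lemma}

\begin{proof}
Set $\xi=1/(120m)$. For fixed $q$, we can write
$\Gamma=\sum_jw_j+w^\top Jw/(2\|w\|_1)$, where $J$ has entries in $[-1,1]$. This is
$3$-Lipschitz in $w$ for the $\ell_1$ norm. Since $\sum_ju_j(q)=1$, it is also
$3$-Lipschitz in $c$ for the $\ell_\infty$ norm, and $|\Gamma|\le3/2$.

\emph{Finitely many tests.} For each scale $s$, use Lemma~\ref{lem:D}(c) to choose a
$(\xi s/15)$-net $\F_s\subseteq\F$ on $x_1,\dots,x_M$. Let $f^s$ be the approximation
of $f$ in this net. With probability at least $1-1/T^2$, Lemma~\ref{lem:sample}
applied to $(f-f^s)/2\in\F$ gives
\begin{equation}\label{eq:net}
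\mu\{|f-f^s|\ge\xi s/3\}\le\frac{CL^2D}{\xi sM}\qquad\text{for all $f\in\F$ and all scales $s$.}
\end{equation}
Let $\chi_s(z)=\operatorname{sign}(z)\min\{(|z|-s)_+,s\}$. The tests of scale $s$ are
the functions
\[
H(q,x)=s^{-1}\chi_s\big(\Gamma(q,(h_j(x))_j)\big)\in[-1,1],
\qquad h_1,\dots,h_{m-1}\in\F_s.
\]
Let $\omega$ be the prior that picks a scale uniformly and then a test uniformly. A
test of scale $s$ has $\log(1/\omega(H))\le CmL^2D/(\xi s)$.

\emph{Passing the tests.} Process the observations $t=M+1,\dots,2M$ in order. Let
$\omega_t$ be the distribution proportional to
$\omega(H)\prod_{M<i<t}(1+\xi Z_i(H))$, with $Z_i$ defined below. For each $x$,
choose a distribution $\pi_t(x)$ on $\{0,1/T,\dots,1\}$ such that
\[
\E_{q\sim\pi_t(x)}\sum_H\omega_t(H)(y-q)H(q,x)\le1/T\qquad\text{for both labels }y.
\]
It exists by the minimax theorem: if $y$ has mean $\theta$, the grid point nearest to
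$\theta$ achieves this bound. Define
\[
Z_t(H)=\E_{q\sim\pi_t(x_t)}(y_t-q)H(q,x_t),\qquad
Y_t(H)=\E_{q\sim\pi_t(x_t)}|(y_t-q)H(q,x_t)|.
\]
The choice of $\pi_t$ ensures $\sum_H\omega(H)\prod_t(1+\xi Z_t(H))\le e$.

Let bars denote means given the first $t-1$ observations. We have $Z_t^2\le Y_t$,
and $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. Hence, for each $H$,
\[
\E\prod_t\frac{\exp(\xi\bar Z_t-2\xi^2\bar Y_t)}{1+\xi Z_t}\le1.
\]
By Markov's inequality and a union bound, with probability at least $1-1/T^2$ every
test satisfies $\sum_t(\xi\bar Z_t-2\xi^2\bar Y_t)\le\log(eT^2/\omega(H)^2)$.

Our predictor draws $t$ uniformly and then $q\sim\pi_t(x)$. For every test of scale
$s$, we have shown that
\begin{equation}\label{eq:pass}
\E[(y-q)\,sH]\le2\xi\,\E\big[|y-q|\,|sH|\big]+\frac{CmL^2D}{\xi^2M}.
\end{equation}

\emph{Summing the scales.} Fix $f_1,\dots,f_{m-1}$, and let $\Gamma^s$ be $\Gamma$
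with each $f_j$ replaced by $f_j^s$. By \eqref{eq:net}, $|\Gamma^s-\Gamma|\le\xi s$
outside an event $E_s$ of probability at most $CmL^2D/(\xi sM)$. Therefore
\[
\Delta:=\sum_s|\chi_s(\Gamma^s)-\chi_s(\Gamma)|
\le\sum_s\big(\xi s\ind{|\Gamma|\ge s/2}+2s\mathbf 1_{E_s}\big)
\le4\xi|\Gamma|+\sum_s2s\mathbf 1_{E_s}.
\]
Also $|\Gamma-\sum_s\chi_s(\Gamma)|\le2/T$ and $\sum_s|\chi_s(\Gamma)|\le|\Gamma|$.
Summing \eqref{eq:pass} over the tests $sH=\chi_s(\Gamma^s)$ gives
\begin{align*}
\E[(y-q)\Gamma]
&\le\E\big[|y-q|\big(2\xi|\Gamma|+2\Delta\big)\big]+\frac{CmL^3D}{\xi^2M}\\
&\le10\xi\,\E\big[|y-q|\,|\Gamma|\big]+\frac{Cm^3L^3D}M.\qedhere
\end{align*}
\end{proof}

\section{Lower bounds for the two-choice game}\label{sec:lower}

Both bounds allow the forecaster to randomize, to know $\mu$, and to use any
interval of width at most $1/2$. Write $r_t=y_t-p_t$. We use two facts. First,
$\MCE\ge|\sum_tr_tg(x_t)|$ for every group $g$. Second, the two possible values of
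$r_t$ differ by at least $1/2$. So if $y_t$ is a fair coin, then $\E|r_t|\ge1/4$ and
$\E r_t^2\ge1/16$, given everything that precedes it.

\subsection{Discrepancy is necessary}

\begin{theorem}\label{thm:disclow}
For every $\G$ and $T$ there is a distribution $\mu$ such that, with independent fair
labels, every forecaster has $\E\,\MCE\ge(D(T)-2)/44$.
\end{theorem}

\begin{proof}
We may assume $D>2$. Choose $k\le T$ points $v_1,\dots,v_k$ such that
\[
\sup_g\Big|\sum_iz_ig(v_i)\Big|\ge\frac D{2k}\|z\|_1\qquad\text{for all }z\in\mathbb R^k.
\]
These points are distinct, and $k\ge2$. Give mass $1/T$ to each of $v_2,\dots,v_k$,
and the rest to $v_1$. Let $z_i$ be the sum of the residuals at $v_i$. For $i\ge2$,
the point $v_i$ occurs exactly once with probability $(1-1/T)^{T-1}\ge1/e$. Hence
$\E|z_i|\ge1/(4e)$, and $\E\,\MCE\ge D/(16e)$.
\end{proof}

Fair labels are allowed for all three kinds of nature. With Theorem~\ref{thm:disc},
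this proves \eqref{eq:main1}.

\subsection{$\Omega(T^{1/3})$ lower bound for adversarial labels}

\begin{theorem}\label{thm:third}
Let $\mu$ be uniform on $[0,1]$. Suppose $\G$ contains the functions $1$ and $x$, or
contains all thresholds $\ind{x\ge s}$. For $T\ge8$, an adversarial nature can force
$\E\,\MCE\ge cT^{1/3}$.
\end{theorem}

\begin{proof}
Since $x=\int_0^1\ind{x\ge s}\,ds$, in both cases $\MCE$ bounds $|\sum_tr_t|$ and
$|\sum_tr_tx_t|$. Set $R=T^{1/3}$ and $\delta=1/(128R)$, and define
\[
A_t=\sum_{s\le t}r_s,\qquad\theta_t=\frac12-\frac{A_t}{2R},\qquad
\Psi_t=\sum_{s\le t}r_s\Big(x_s-\frac12\Big)+\frac{A_t^2}{4R}.
\]
Then $\Psi_t-\Psi_{t-1}=r_t(x_t-\theta_{t-1})+r_t^2/(4R)$.

Let $\tau$ be the first time that $|A_t|\ge R/2$, or $T$ if there is none. Up to time
$\tau$, nature tosses a fair coin if $|x_t-\theta_{t-1}|\le\delta$. This happens with
probability $2\delta$, and the expected increment of $\Psi$ is then at least
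$1/(64R)-\delta=\delta$. Otherwise nature plays $y_t=\ind{x_t>\theta_{t-1}}$, and the
increment is nonnegative. Thus $\E\Psi_\tau\ge2\delta^2\,\E\tau$.

After time $\tau$, nature has two ways to preserve the error. A suitable constant
label keeps $|A_T|\ge|A_\tau|$. The labels $\ind{x_t>\theta_\tau}$ keep
\[
\sum_{t\le T}r_t(x_t-\theta_\tau)\ge\sum_{t\le\tau}r_t(x_t-\theta_\tau)\ge\Psi_\tau.
\]
Since $\theta_\tau\in[0,1]$, the better of the two ensures
$\MCE\ge\max(|A_\tau|,\Psi_\tau/2)$. If $\Pr(\tau<T)\ge1/2$, this gives
$\E\,\MCE\ge R/4$. Otherwise $\E\tau\ge T/2$, and
$\E\,\MCE\ge\delta^2T/2=2^{-15}T^{1/3}$.
\end{proof}

This nature is deterministic outside a moving slab of width about $T^{-1/3}$. By
Theorem~\ref{thm:disc}(b), any fixed amount of noise defeats it.

\section{Summary}\label{sec:summary}

With two nearby choices, the multicalibration error on i.i.d.\ data is governed by
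the discrepancy of the groups. The same holds for adversarial labels with noise. For
unrestricted labels, the rate is $\widetilde\Theta(T^{1/3})$ for intervals, boxes and
linear features. It remains polynomially below $\sqrt T$ for every VC class.

We leave three questions open. (a) For adversarial labels, our bounds do not match
for families such as halfspaces in dimension $d\ge2$. We suspect that the larger of
our two lower bounds, $T^{\max(1/3,\,1/2-1/(2d))}$, is the truth for halfspaces.
(b) Theorem~\ref{thm:disc} controls the error at a known horizon. We do not know
whether its rate can hold at all times at once. (c) Rules A and B are deterministic,
and each round requires $m-1$ concave programs in at most $2N$ variables. Rule C
randomizes and enumerates large nets. An efficient deterministic replacement would
be valuable.

\appendix
\section{Supplementary results and deferred proofs}

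\subsection{Lemma~\ref{lem:D} with proof}

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item[(a)] Suppose that for every $\sigma\in\{\pm1\}^k$, some $h\in\F$ has
$\sigma_ih(x_i)\ge\delta$ for all $i\le k$. Then $k\delta\le D(k)$.
\item[(b)] $D(2T)\le2D$, and $D\le C\sqrt{LT/n}\,D(n)$ for all integers $1\le n\le T$.
\item[(c)] For $s\in(0,1]$ and any set of at most $2T$ points, $\F$ contains an
$s$-net for the supremum norm on those points, of size at most $\exp(CL^2D/s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $z$, take $\sigma$ to be its sign pattern. Then
$\sum_iz_ih(x_i)\ge\delta\|z\|_1$, and $h$ is an average of signed groups.

(b) Split the points into blocks, and choose optimal weights $z$ on each block. Two
blocks of size at most $T$ give the first claim. For the second, use at most $2T/n$
blocks of size at most $n$, and multiply each block by an independent random sign.
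Then apply Hoeffding's inequality and a union bound over the $N$ restrictions.

(c) A class $\delta$-shatters $x_1,\dots,x_d$ if there are levels $v_i$ such that
every $\sigma\in\{\pm1\}^d$ has a member $h_\sigma$ with
$\sigma_i(h_\sigma(x_i)-v_i)\ge\delta$ for all $i$. We use the following bound of
\citet{abch}. If a $[-1,1]$-valued class on $k$ points $cs$-shatters no more than $d$
of them, then it contains a supremum-norm $s$-net of size at most
$\exp(C(d+1)\log^2(2k/s))$. Applying (a) to $(h_\sigma-h_{-\sigma})/2\in\F$ shows
that $d\le2D/(cs)$. This proves the claim for $s\ge1/T$. For smaller $s$, the volume
bound $(3/s)^{2T}$ suffices.
\end{proof}

\subsection{Lemma~\ref{lem:sample} with proof}\label{app:sample}

\begin{lemma}\label{lem:sample}
Let $\hat\nu$ be the empirical measure of $M\le T$ independent draws from $\nu$. With
probability at least $1-1/T^2$, the following holds for all $f,h\in\F$, $v\ge0$ and
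$s\in(0,1]$. The sets $U=\{|f|\le v,\ |h|\ge s\}$ and
$U^+=\{|f|\le v+s,\ |h|\ge s/4\}$ satisfy
\[
\nu(U)\le8\hat\nu(U^+)+\frac{CL^2D}{sM},\qquad
\hat\nu(U)\le8\nu(U^+)+\frac{CL^2D}{sM}.
\]
Moreover,
\begin{equation}\label{eq:l1}
\hat\nu|h|\le128\,\nu|h|+CL^3D/M.
\end{equation}
\end{lemma}

\begin{proof}
The first two inequalities are trivial for $s<2/T$. By rounding $s$ down, it suffices
to prove them for scales $s$, with $V=\{|f|\le v+s/2,\ |h|\ge s/2\}$ in place of
$U^+$.

Fix a scale, and let $z=C'L^2D/s$ for a large constant $C'$. Draw a second sample of
size $M$, and let $\#$ and $\#'$ count points in the two samples. Let $E$ be the event
that $\#'(U)>4\#(V)+z$ for some $f,h,v$.

Pair the two samples and condition on the unordered pairs. Take an $(s/4)$-net on
these $2M$ points, with approximations $\tilde f$ and $\tilde h$. On these points,
\[
U\subseteq\tilde U:=\{|\tilde f|\le v+s/4,\ |\tilde h|\ge3s/4\}\subseteq V.
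\]
By Lemma~\ref{lem:D}(c), there are at most $(2M+1)\exp(CL^2D/s)$ sets $\tilde U$. On
$E$, one of them contains $k>z$ of the points and has
$\#'(\tilde U)-\#(\tilde U)>3k/5$. This difference is a sum of at most $k$ independent
signs. So each set does this with probability at most $e^{-z/6}$, and
$\Pr(E)\le T^{-6}$ when $C'$ is large enough.

Suppose the first sample has $M\nu(U)>8\#(V)+2z$ for some $f,h,v$. By Chebyshev's
inequality, $\#'(U)\ge M\nu(U)/2$ with probability at least $1/2$, and then $E$
occurs. Suppose instead that $\#(U)>8M\nu(V)+z$. By Markov's inequality,
$\#'(V)\le2M\nu(V)$ with probability at least $1/2$, and then $E$ occurs with the
samples exchanged. A union bound over scales proves both inequalities.

For \eqref{eq:l1}, take $f=0$ in the second inequality and sum over scales, using
\[
|h|\le2/T+2\sum_ss\ind{|h|\ge s},\qquad\sum_ss\ind{|h|\ge s/4}\le8|h|.\qedhere
\]
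\end{proof}

\subsection{The entries of the table}\label{app:examples}

For a finite family, $D(n)\le|\G|$, because any $|\G|+1$ evaluation vectors are
linearly dependent. Intervals have discrepancy $1$, by alternating the signs. Boxes
in $\mathbb R^d$ have discrepancy $O_d(\log^{d-1/2}n)$ \citep{nikolov}. In these
cases take $n=\lceil T^{1/3}\rceil$ in Theorem~\ref{thm:adv}. Intervals, boxes and
halfspaces contain the thresholds on a segment, so Theorem~\ref{thm:third} applies to
them.

A binary family with $O(k^d)$ restrictions to any $k$ points, where $d>1$, has
discrepancy $O(n^{1/2-1/(2d)})$ \citep{matousek}. This covers VC dimension $d$ and
halfspaces in $\mathbb R^d$. Here take $n=\lceil T^{d/(2d+1)}\rceil$.

For the lower bound on halfspaces we use an inequality of \citet{alexander}. If the
points $x_i\in\mathbb R^d$ are $\delta$-separated and $\sum_iz_i=0$, then
\[
-\sum_{i,l}z_iz_l\|x_i-x_l\|_2\ge c_d\,\delta\,\|z\|_2^2.
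\]
For points in the unit cube, Crofton's formula bounds the left side by
$C_d\sup_g(\sum_iz_ig(x_i))^2$. Take $n+1$ grid points with $\delta$ of order
$n^{-1/d}$, and any weights of $\ell_1$ norm $n$ on the first $n$ of them. Give the
last point the weight that makes the sum zero. This at most doubles the supremum,
since some halfspace contains the cube. As $\|z\|_2^2\ge n$, we obtain
$D(n)\ge c_d'\,n^{1/2-1/(2d)}$.

Finally, on a shattered set one group selects the positive weights and another the
negative ones. So infinite VC dimension gives $D(T)\ge T/2$, while $\MCE\le T$ always.

\end{document}
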